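# Uncertainty Estimation in Decentralized SGD Is Not Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2023) propose that the covariance $\Xi$ of the local models in decentralized SGD (D-SGD) estimates the posterior covariance at no cost. We determine how far this can be made true, over all step-size schedules, in a Gaussian model whose posterior is explicit. Let $\gamma$ be the spectral gap, $\kappa$ the condition number, and $n$ the effective sample size per worker. We prove three results. (1) Even after optimal rescaling, $\Xi$ misses the posterior covariance by a factor $\kappa^{\min\{n\gamma/2,\,2\}-o(1)}$, and this exponent is optimal. (2) When $n\gamma$ is large, every schedule makes $\mathbb E\Xi$ nearly proportional to the posterior *precision*. (3) When the loss is not the log-likelihood, the best estimator based on the final local models, under the best efficient $T$-step schedule, has squared relative error of order $\min\{1,d/J\}$ on every lazy network. Here $d$ is the dimension, $J=\max_k k/(1+T\mu_k)$, and the $\mu_k$ are the Laplacian eigenvalues. Small error thus takes order $d\sqrt T$ workers on a ring and order $dT$ on an expander.

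## 1 Introduction

In D-SGD, each worker takes gradient steps on its own model and averages with its neighbors. Zhu et al. (2023) showed that, near consensus, the averaged model descends a Gaussian smoothing of the loss whose covariance is the weight diversity matrix $\Xi$. From the resemblance to variational inference, they proposed that $\Xi$ approximates the posterior covariance $\Sigma_q$. This is the first of their three advantages of decentralization, and it is stated without proof.

There is a **gap** between this proposal and what is known:

- At a constant step size, workers disagree most in sharp directions if the gradient noise grows with the curvature (Dimlioglu et al., 2026; see also Wang & Johansson, 2026). A posterior is narrowest in those directions.
- Constant steps do not settle the matter. Under a decaying schedule, flat directions freeze early and can retain more variance than sharp ones.

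Our **goal** is to find the best version of the proposal, with the schedule, the normalization and finally the estimator all left free. The answer is a trade-off.

> *Disagreement can have the shape of the posterior only if the averaged model effectively uses fewer samples per worker than the network needs rounds to mix.*

Our contributions are as follows.

- We find the exact exponent of this trade-off (Theorem 1). For ill-conditioned problems, $\Xi$ is a worse guess than the identity matrix once $n\gamma>2$, and the exponent saturates at $n\gamma=4$. For large $n\gamma$, the proposal holds with $\Sigma_q$ replaced by its inverse (Theorem 2).
- We find the minimax rate for recovering $\Sigma_q$ from the local models, jointly over schedules and estimators (Theorem 3). The proof rests on a nonlinear Hardy-type inequality.

To our knowledge, these are the first lower bounds for this problem that hold over all schedules, and the first matching constructions.

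## 2 Related work

**Disagreement in distributed SGD.** The closest work is that of Wang & Johansson (2026), who compute the stationary variance of each graph–Hessian mode at a fixed step size. We use the same diagonalization. Dimlioglu et al. (2026) relate disagreement in Local SGD to sharp directions, and Versini et al. (2026) expand the stationary bias and variance of D-SGD. For a small constant step, the conclusion of Theorem 2 can be read from such formulas. Our contribution is that no accurate schedule avoids it. Vogels et al. (2022) showed that convergence depends on the whole spectrum of the gossip matrix.

**Uncertainty from SGD iterates.** Mandt et al. (2017) treat constant-step SGD as approximate Bayesian inference, and Li et al. (2026) study local inference in D-SGD. Belomestny et al. (2026) prove lower bounds for estimating the limiting variance from one SGD trajectory with polynomial steps. They compare nearby quadratics, a construction they credit to Ni and Huo. Theorem 3 also compares nearby quadratics, but must control their divergence for all schedules and graphs at once. The near-optimality of geometric step decay for least squares is due to Ge et al. (2019).

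## 3 Preliminaries

**Basic notations.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a dependence is indicated. Functions of symmetric matrices act on eigenvalues.

**Model.** At each step $t=0,\dots,T-1$, each of $m\ge2$ workers draws a fresh sample, or minibatch mean, $z_j(t)\sim\mathcal N(w^*,\Omega)$ in $\mathbb R^d$. Under a flat prior on $w^*$, the posterior covariance is
$$\Sigma_q=\Omega/(mT).$$
The loss is $\frac12(w-z)^\top H(w-z)$, where $I\preceq H\preceq\kappa I$ and $\kappa\ge4$. The gradient noise has covariance $\Sigma=H\Omega H$. We consider two cases.

- In the *matched* case, $\Omega=H^{-1}$. The loss is the negative log-likelihood, and $\Sigma=H$.
- In the *white-noise* case, $\Omega=H^{-2}$ and $\Sigma=I$.

**Decentralized SGD.** All workers start at the same deterministic point and use the update studied by Zhu et al.:
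$$w_j(t+1)=\sum_iP_{ji}w_i(t)-\eta_tH\big(w_j(t)-z_j(t)\big).$$
The matrix $P$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{m-1}\ge-3/5$. This includes the ring, the two-dimensional torus and the complete graph with uniform weights. Put $\mu_k=1-\lambda_k$ and $\gamma=\mu_1$. We call $P$ *lazy* if $P\succeq I/2$. Replacing $P$ by $(3I+P)/4$ always makes it lazy.

A *schedule* is any deterministic sequence $\eta_t\in[0,1/(4\kappa)]$ that is not identically zero. It need not be monotone. At time $T$, set
$$w_a=\frac1m\sum_jw_j,\qquad \Xi=\frac1m\sum_j(w_j-w_a)(w_j-w_a)^\top .$$

**Modes.** Expand $(w_j-w^*)_j$ in an orthonormal eigenbasis of $P$. The coefficients satisfy $y_k(t+1)=(\lambda_kI-\eta_tH)y_k(t)+\eta_t\xi_k(t)$, with independent $\xi_k(t)\sim\mathcal N(0,\Sigma)$. At time $T$ they are independent Gaussians, centered for $k\ge1$, and
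$$\operatorname{Cov}y_k=\Sigma V_k(H),\qquad V_k(h)=\sum_t\eta_t^2\prod_{s>t}(\lambda_k-\eta_sh)^2,\qquad \Xi=\frac1m\sum_{k\ge1}y_ky_k^\top. \tag{1}$$

**Accuracy and calibration.** The *effective sample size* of a schedule is
$$n=1\Big/\max_{1\le h\le\kappa}h^2V_0(h).$$
It is the largest number such that $\operatorname{Cov}w_a\preceq\Omega/(mn)$ for all admissible $H$. This definition ignores bias, which only strengthens the lower bounds.

The *distortion* $\operatorname{dist}(M)$ is the least $D$ such that $b\Sigma_q\preceq M\preceq Db\Sigma_q$ for some $b>0$. It is infinite for singular $M$. The free scalar $b$ absorbs any normalization or posterior temperature. In the matched case, $\operatorname{dist}(M)$ is the condition number of $H^{1/2}MH^{1/2}$, so $\operatorname{dist}(I)\le\kappa$.

## 4 Theoretical results

### 4.1 The trade-off between accuracy and calibration

**Theorem 1 (Exact exponent).** *Consider the matched case, and fix $x>0$ with $x\ne4$.*

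*(a) If $n\gamma\ge x$ and $H$ has extreme eigenvalues $1$ and $\kappa$, then*
$$\operatorname{dist}(\mathbb E\Xi)\ge c_x\,\kappa^{\min\{x/2,\,2\}}.$$
*If $2\le d<m$ and $H=\operatorname{diag}(1,\dots,1,\kappa)$, the same bound holds for $\operatorname{dist}(\Xi)$ with probability at least $0.99$, under the weaker condition $n\mu_{d-1}\ge x$.*

*(b) Let $x<4$, let $\kappa$ be large enough in terms of $x$, and let $P$ be any gossip matrix with $\gamma\le x/(32\kappa)$. Then some schedule has $n\gamma\ge x$ and*
$$\operatorname{dist}(\mathbb E\Xi)\le C_x\,\kappa^{x/2}\quad\text{for all admissible }H.$$
*For $P=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^\top/m$ and $m\ge Cd$, the same bound holds for $\operatorname{dist}(\Xi)$ with probability at least $0.99$.*

The proof is in Appendix A.2.

**From covariance to precision.** The schedule in (b) is constant and then decays geometrically. It makes $\mathbb E\Xi$ comparable to a multiple of $H^{x/2-1}$. This is the posterior covariance as $x\to0$, the identity at $x=2$, and the posterior precision as $x\to4$.

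**Size of the thresholds.** A ring of 16 workers with uniform weights has $\gamma\approx0.05$. The exponents 1 and 2 are then reached at about 40 and 80 effective minibatches per worker.

### 4.2 Proof sketch and idea

**(1) Accuracy limits the speed of annealing.** A direction of curvature $h$ freezes when the remaining steps sum to about $1/h$. A potential function shows that, at accuracy $n$, about $(n/4)\log\kappa$ steps must separate the freezing of the flattest and the sharpest direction.

**(2) Gossip keeps running.** During those steps, the variance of the disagreement in the flattest direction shrinks by $(1-\gamma)^{(n/2)\log\kappa}\approx\kappa^{-n\gamma/2}$. Once this falls below $\kappa^{-2}$, the most recent gradient noise dominates in every direction.

### 4.3 Disagreement estimates the precision

**Theorem 2 (Inversion).** *In the matched case, suppose $n\gamma\ge C$. There is a scalar $b\ge0$, determined by $P$ and the schedule, such that for all admissible $H$,*
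$$(1-\varepsilon)\,bH\preceq\mathbb E\Xi\preceq(1+\varepsilon)\,bH,\qquad \varepsilon=C/\sqrt{n\gamma}.$$

The error does not depend on $\kappa$. The proof is in Appendix A.3.

### 4.4 Arbitrary estimators: the role of the whole spectrum

Theorem 2 suggests inverting $\Xi$. That repair relies on the identity $\Sigma=H$. Without it, the curvature must be inferred separately from the noise, and we now determine the cost.

Take the white-noise case with $\kappa=4$, and fix $K\ge33$. Call a schedule *efficient* if $n\ge T/K$. Define
$$\mathcal R=\inf_{\text{efficient schedules}}\ \inf_{\widehat\Omega}\ \sup_{H,w^*}\ \frac1d\,\mathbb E\|\widehat\Omega-\Omega\|_F^2,\qquad J=\max_{1\le k<m}\frac{k}{1+T\mu_k}.$$
Here $\widehat\Omega$ is any function of $w_1(T),\dots,w_m(T)$, and may depend on $P$ and the schedule. Since $\Omega=mT\Sigma_q$ has spectrum in $[1/16,1]$, $\mathcal R$ measures the squared relative error for $\Sigma_q$.

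**Theorem 3 (Minimax rate).** *Let $T\ge4$. For every $P$,*
$$\mathcal R\ge c_K\min\{1,d/J\}.$$
*For every lazy $P$, also $\mathcal R\le C\min\{1,d/J\}$.*

The proof is in Appendix A.4.

**Common topologies.** On a torus of fixed dimension $p$, one has $\mu_k\asymp(k/m)^{2/p}$. For lazy weights this gives the following.

| Topology | $J$ | Workers for small constant error |
|---|---|---|
| Ring ($T\le m^2$) | $\asymp m/\sqrt T$ | $\asymp d\sqrt T$ |
| Torus with $p\ge2$, or expander | $\asymp m/T$ | $\asymp dT$ |

**Why a maximum appears.** A schedule tuned to mode $k$ can put information of order $1/(1+T\mu_k)$ about $H$ into that mode. Summing these bounds loses a logarithm on the two-dimensional torus. Lemma A.4 shows that modes with different time scales compete for one variance budget. It is therefore optimal, up to a constant, to serve one time scale with a final burst of steps.

## 5 Discussion and Broader Impact

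**Question 1: Is the expansion of Zhu et al. affected?** No. Their expansion of the averaged update does not require $\Xi$ to resemble a posterior. Our results limit only its variational interpretation. In particular, error bars taken from $\Xi$ and calibrated on sharp directions will be too narrow on flat ones.

**Question 2: What lies outside the lower bounds?** They concern a fixed gossip matrix, deterministic schedules, fresh data and the final local models. Direct curvature measurements and stored trajectories provide further information. The lower bounds apply to any problem class that contains the Gaussian model, whereas the constructions are proved only for that model.

**Future work.** The corresponding limits for momentum, time-varying graphs and multiple passes remain open.

## 6 Conclusion

The disagreement of D-SGD can have the shape of the posterior, but only at a price in accuracy that is set by the spectral gap. Accurate schedules make it reflect the recent gradient noise instead. When that noise does not reveal the curvature, the best possible recovery of the posterior is governed by $\max_k k/(1+T\mu_k)$.

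## References

- Belomestny, D., Naumov, A., Samsonov, S. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155, 2026.
- Dimlioglu, T., Topollai, K., Choromanska, A. Worker disagreement reveals sharp directions in Local SGD. arXiv:2605.27739, 2026.
- Ge, R., Kakade, S., Kidambi, R., Netrapalli, P. The step decay schedule. NeurIPS, 2019.
- Li, X., Lei, Q., Wu, W. B. Beyond Gaussian calibration: local inference in decentralized SGD. arXiv:2611.28370, 2026.
- Mandt, S., Hoffman, M., Blei, D. Stochastic gradient descent as approximate Bayesian inference. JMLR, 2017.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Versini, L., Mangold, P., Dieuleveut, A. Tight analysis of decentralized SGD: a Markov chain perspective. arXiv:2601.07021, 2026.
- Vogels, T., Hendrikx, H., Jaggi, M. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.
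- Wang, Z., Johansson, M. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899, 2026.
- Zhu, T., He, F., Chen, K., Song, M., Tao, D. Decentralized SGD and average-direction SAM are asymptotically equivalent. ICML, 2023.

## A Proof

### A.1 Propositions on the mode variances

Count time backwards, and put
$$\alpha_u=\eta_{T-1-u},\qquad S_u=\sum_{v<u}\alpha_v,\qquad \pi_u(h)=\prod_{v<u}(1-\alpha_vh).$$
Throughout, $h\in[1,\kappa]$. The step-size bound and the definition of $n$ give
$$e^{-2hS_u}\le\pi_u(h)\le e^{-hS_u},\qquad \sum_u\big(h\alpha_u\pi_u(h)\big)^2\le1/n. \tag{2}$$

For a fixed mode $k$, write $r_u=\lambda_k-\alpha_uh$ and $D_u=\prod_{v<u}r_v^2$. Then $V_k=\sum_u\alpha_u^2D_u$. If $\lambda_k=\alpha_0=0$, then $V_k\equiv0$ and we discard the mode. Otherwise the first term with $\alpha_u>0$ is positive for every $h$.

Let $\mathbb P_{k,h}$ be the law of an index $U$ drawn with probabilities $\alpha_u^2D_u/V_k$. We often use the fact that a nonincreasing likelihood ratio makes one law stochastically smaller than another.

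Call a mode *slow* if $\lambda_k\ge1/2$, and *fast* otherwise. Slow modes satisfy $r_u\ge1/4$ and
$$\lambda_k^{2u}e^{-8hS_u}\le D_u\le\lambda_k^{2u}e^{-2hS_u}. \tag{3}$$
Fast modes satisfy $|r_u|\le7/8$. For $k\ge1$, put $\rho_k=\lambda_k$ if the mode is slow and $\rho_k=15/16$ if it is fast. Since $\alpha_u\le1/16$,
$$|r_u|\le\rho_k(1-\alpha_u),\qquad 1-\rho_k\ge\mu_k/26. \tag{4}$$

Let $i_*=\lfloor\log_2\kappa\rfloor$. For $0\le i\le i_*$, let $u_i$ be the first $u$ with $S_u\ge2^i/\kappa$, or $T$ if there is none. Set $u_{i_*+1}=T$.

**Proposition A.1 (Speed limit).** *If $u_i<T$, then $u_i-u_0\ge\frac n4(i\log2-8)_+$.*

*Proof.* Put $\Lambda=i\log2$. We may assume $\Lambda>8$. Let $\|\cdot\|$ be the $L^2(dh/h)$ norm on $[\kappa2^{-i},\kappa]$, and define
$$\psi(p)=\int_p^1q\log\frac1q\,dq,\qquad F_u=\int_{\kappa2^{-i}}^{\kappa}\psi(\pi_u(h))\,\frac{dh}h .$$
We have $\psi(0)=1/4$, $\psi(1)=0$ and $|\psi'|\le1/e$. Since $1-\pi_u(h)\le hS_u$ and $S_{u_0}\le5/(4\kappa)$, we get $F_{u_0}\le5/(4e)$. Since $\pi_{u_i}(h)\le e^{-2^ih/\kappa}$, we get $F_{u_i}\ge\Lambda/4-e^{-2}$. Hence $F_{u_i}-F_{u_0}\ge\Lambda/4-1$.

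For $\nu\in[0,1]$, the function $g_\nu(h)=-\log[\pi_u(h)(1-\nu\alpha_uh)]$ is convex on $[0,\kappa]$ and vanishes at $0$. So $g_\nu\le hg_\nu'$, and
$$\|g_\nu e^{-g_\nu}\|^2\le\int g_\nu e^{-2g_\nu}g_\nu'\,dh\le\frac14 .$$
By Cauchy–Schwarz,
$$F_{u+1}-F_u=\int_0^1\!\!\int h\alpha_u\pi_u\,g_\nu e^{-g_\nu}\,\frac{dh}h\,d\nu\le\frac12\|h\alpha_u\pi_u\|.$$
By (2), $\sum_u\|h\alpha_u\pi_u\|^2\le\Lambda/n$. Summing over $u_0\le u<u_i$ therefore gives
$$\Lambda/4-1\le\tfrac12\sqrt{(u_i-u_0)\Lambda/n}.$$
Thus $u_i-u_0\ge n(\Lambda-4)^2/(4\Lambda)\ge n(\Lambda-8)/4$. ∎

Split $V_k=V_k^{\rm late}+V_k^{\rm early}$, where the late part consists of the terms with $u<u_0$. Define the decreasing function
$$G(\tau)=\frac1\tau\sum_{i=0}^{i_*}4^i\exp\Big(-\frac\tau2(i\log2-8)_+\Big).$$
Summing geometric series gives $G(\tau)\le C_\tau\kappa^{(2-\tau/2)_+}$ for $\tau\neq4$, and $G(\tau)\le C/\tau$ for $\tau\ge5$.

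**Proposition A.2 (Early noise).** *For $k\ge1$, $V_k^{\rm early}(h)\le C\,G\big(n(1-\rho_k)\big)\,V_k^{\rm late}(h)$.*

*Proof.* We may assume $u_0<T$. Write $\rho=\rho_k$. By (4), $D_{u_0}\le\rho^{2(u_0-u)}D_u$ for $u<u_0$. Cauchy–Schwarz then gives
$$\frac{D_{u_0}}{\kappa^2}\le D_{u_0}S_{u_0}^2\le\frac{V_k^{\rm late}}{1-\rho}. \tag{5}$$
Apply (2) at curvature $\kappa2^{-i}$ if $i<i_*$, and at curvature $1$ if $i=i_*$. In both cases,
$$\sum_{u_i\le u<u_{i+1}}\alpha_u^2\pi_u(1)^2\le\frac{C4^i}{\kappa^2n}.$$
For $u$ in this block, (4) and $\pi_{u_0}(1)\ge c$ give $D_u\le CD_{u_0}\rho^{2(u_i-u_0)}\pi_u(1)^2$. Sum over the nonempty blocks, and use (5), Proposition A.1 and $\rho\le e^{-(1-\rho)}$. ∎

**Proposition A.3 (Sensitivity).** *Let $k\ge1$, and let $V=\sum_{u<N}\alpha_u^2D_u$ with $N\in\{u_0,T\}$. Define $B_N=0$ and $B_u=\alpha_u^2+r_u^2B_{u+1}$. Then*
$$\Big(\frac{V'}{V}\Big)^2\le\frac{8}{1-\rho_k}\sum_{u<N}\frac{\alpha_u^2D_u}{V}B_u .$$

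*Proof.* We have $V=B_0$. Differentiating the recursion in $h$ gives $V'=-2\sum_uD_u\alpha_ur_uB_{u+1}$. By Cauchy–Schwarz, $(V')^2\le4VY$, where $Y=\sum_uD_uB_u^2$. Also $B_u^2\le2\alpha_u^2B_u+r_u^4B_{u+1}^2$. Multiplying by $D_u$ and summing gives $Y\le2\sum_u\alpha_u^2D_uB_u+\rho_k^2Y$, which proves the claim. ∎

### A.2 Proof of Theorem 1

**(a)** We first show that every mode with $n\mu_k\ge x$ satisfies
$$V_k(1)\le C_x\,\kappa^{(2-x/2)_+}\,V_k(\kappa). \tag{6}$$
For a slow mode, (3) gives $V_k^{\rm late}(1)\le e^8V_k^{\rm late}(\kappa)$, and Proposition A.2 yields (6). For a fast mode, use Proposition A.3 with $N=T$. The bounds $\alpha_u\le1/(4\kappa)$ and $|r_u|\le7/8$ give $B_u\le C/\kappa^2$. So $|(\log V_k)'|\le C/\kappa$, and $V_k(1)\le CV_k(\kappa)$.

By (1),
$$\operatorname{dist}(\mathbb E\Xi)\ge\kappa^2\,\frac{\sum_{k\ge1}V_k(\kappa)}{\sum_{k\ge1}V_k(1)},$$
so (6) proves the first claim.

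For the second, choose a unit vector $v\perp e_d$ orthogonal to $y_1,\dots,y_{d-2}$, as a function of those vectors only. Then $\mathbb E[m\,v^\top\Xi v]=\sum_{k\ge d-1}V_k(1)$. Markov's inequality bounds $m\,v^\top\Xi v$ by 200 times this sum, with probability at least $0.995$.

Next, $m\,e_d^\top\Xi e_d\ge\kappa\sum_{k\ge d-1}V_k(\kappa)g_k^2$ for independent standard normals $g_k$. For nonnegative weights $p_k$ summing to one,
$$\mathbb P\Big(\sum p_kg_k^2\le\epsilon\Big)\le e^{1/2}\prod_k(1+p_k/\epsilon)^{-1/2}\le\sqrt{e\epsilon}.$$
Choose $\epsilon$ to make this $0.005$. The claim follows from (6) and $\operatorname{dist}(\Xi)\ge\kappa\,e_d^\top\Xi e_d/v^\top\Xi v$.

**(b)** Put $n_0=x/\gamma\ge32\kappa$ and $\theta=4/(n_0+16)$. Define
$$X_0=\theta/\kappa,\qquad \alpha_u=\min\{\theta X_u,\ 1/(4\kappa)\},\qquad X_{u+1}=X_u+\alpha_u .$$
Take any $T$ with $X_T>2$. Increasing $T$ makes the bias arbitrarily small. The cap on $\alpha_u$ is inactive while $X_u\le2$.

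Since $X_{u+1}\le(1+\theta)X_u$, comparison with an integral gives
$$h^2V_0(h)\le\theta h^2e^{2hX_0}\int_0^\infty\zeta e^{-2h\zeta/(1+\theta)}d\zeta\le\frac{\theta e^{4\theta}}4\le\frac{\theta}{4(1-4\theta)}=\frac1{n_0}.$$
Thus $n\gamma\ge x$.

Define $\beta$ by $\lambda_1^2=(1+\theta)^{-\beta}$. Then $\beta=x/2+O(1/\kappa)$, which is bounded away from $2$ for large $\kappa$. We have $\lambda_1^{2u}\le(X_0/X_u)^\beta$, with equality while $X_u\le2$. By (3),
$$V_1(h)\le C\theta X_0^\beta\int_0^\infty\zeta^{1-\beta}e^{-h\zeta}d\zeta\le C_x\theta X_0^\beta h^{\beta-2}.$$
The steps with $X_u\in[1/(2h),2/h]$ sum to at least $1/h$. Keeping only their terms gives $V_1(h)\ge c\,\theta X_0^\beta h^{\beta-2}$. So $h^2V_1(h)$ varies by a factor of at most $C_x\kappa^{x/2}$ on $[1,\kappa]$.

Now append $q$ zero steps to the end of the schedule. This leaves $n$ unchanged and multiplies $V_k$ by $\lambda_k^{2q}$. For large $q$, the modes with $\lambda_k=\lambda_1$ contribute at least half of $\sum_{k\ge1}V_k(h)$, uniformly in $h$. This proves the bound for $\mathbb E\Xi$.

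For the stated complete-graph matrix, all $V_k$ with $k\ge1$ coincide. So $m\Xi$ is Wishart with $m-1$ degrees of freedom. An $(m-1)\times d$ standard Gaussian matrix has all singular values in $\sqrt{m-1}\pm C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). For $m\ge Cd$, this gives $\operatorname{dist}(\Xi)\le4\operatorname{dist}(\mathbb E\Xi)$ with probability at least $0.99$. ∎

### A.3 Proof of Theorem 2

By (4), $n(1-\rho_k)\ge n\gamma/26\ge5$ for every $k\ge1$. Proposition A.2 gives $V_k^{\rm early}\le CV_k^{\rm late}/(n\gamma)$.

Apply Proposition A.3 with $N=u_0$. By (2) at $h=\kappa$,
$$B_u\le\sum_{v<u_0}\alpha_v^2\le\frac{C}{\kappa^2n}.$$
Hence $|(\log V_k^{\rm late})'|\le C/(\kappa\sqrt{n\gamma})$. Integrating over $[1,h]$ and adding the early part gives $V_k(h)=(1+O((n\gamma)^{-1/2}))V_k(1)$, uniformly in $h$ and $k$. The theorem follows from (1), with $b=\frac1m\sum_{k\ge1}V_k(1)$. ∎

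### A.4 Proof of Theorem 3

**Lemma A.4 (A nonlinear Hardy-type inequality).** *Let $a_0,\dots,a_{T-1}\ge0$ be not all zero, and put $A_u=\sum_{v<u}a_v$. Let $Q_\mu$ be the law proportional to $a_u^2e^{-2\mu u}$, and let $s(\mu)=\mathbb E_{Q_\mu}A_U$. Then $s$ is nonincreasing, and*
$$\int_0^\infty s(\mu)^2d\mu\le9\sum_ua_u^2 .$$

*Proof.* Monotonicity follows from stochastic ordering. Put
$$W(\mu)=\sum_ua_u^2e^{-2\mu u},\qquad \Phi(\mu)=W(\mu/2)^2/W(\mu).$$
The function $W$ is log-convex, so $0\le\Phi\le W(0)$. For $v\le u$, Cauchy–Schwarz gives
$$(A_u-A_v)^2\le\frac{W(\mu)}{2\mu}\,(e^{\mu u}-e^{\mu v})(e^{\mu u}+e^{\mu v}).$$
Couple $U\sim Q_\mu$ and $U'\sim Q_{2\mu}$ so that $U'\le U$. Taking square roots and expectations, and applying Cauchy–Schwarz again, gives
$$\big(s(\mu)-s(2\mu)\big)^2\le\frac{W(\mu)}{2\mu}\Big[(\mathbb Ee^{\mu U})^2-(\mathbb Ee^{\mu U'})^2\Big]=\frac1{2\mu}\Big[\Phi(\mu)-\frac{W(\mu)W(3\mu/2)^2}{W(2\mu)^2}\Big].$$
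Log-convexity gives $W(2\mu)^4\le W(\mu)W(3\mu/2)^2W(4\mu)$. So the subtracted term is at least $\Phi(4\mu)$. The resulting integral telescopes: for $0<\epsilon<R$,
$$\int_\epsilon^R\frac{\Phi(\mu)-\Phi(4\mu)}{2\mu}\,d\mu\le\int_\epsilon^{4\epsilon}\frac{\Phi(\mu)}{2\mu}\,d\mu\le W(0)\log2 .$$
As $\mu\to\infty$, $Q_\mu$ concentrates on the first $u$ with $a_u>0$, where $A_u=0$. Hence $s(\mu)=\sum_{i\ge0}[s(2^i\mu)-s(2^{i+1}\mu)]$. Minkowski's inequality yields
$$\|s\|_{L^2}\le\frac{\sqrt{W(0)\log2}}{1-2^{-1/2}}<3\sqrt{W(0)}.\qquad∎$$

From here on $\kappa=4$, and constants may depend on $K$.

**Lemma A.5 (Total information).** *Let the schedule be efficient, and put $\sigma_k=\max_{2\le h\le4}|(\log V_k)'(h)|$. Then:*

*(i) $V_k(4)\ge cV_k(1)$ for every slow mode, including $k=0$;*

*(ii) $\sigma_k\le C$ for all $k$, and $\sum_{k\ge0}\sigma_k^2\le C(1+J)$.*

*Proof.* (i) We claim that $\mathbb P_{0,1}(S_U\le1)\ge c$. This is trivial if $S_T\le1$. Otherwise the steps with $S_u\le1$ sum to at least 1, so their squares sum to at least $1/T$. The claim follows from (2) and $V_0(1)\le K/T$.

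The law $\mathbb P_{k,1}$ is stochastically smaller than $\mathbb P_{0,1}$, so it satisfies the same bound. By (3), each term with $S_u\le1$ loses at most a constant factor between $h=1$ and $h=4$.

(ii) *Slow modes.* Apply Lemma A.4 with $a_u=2\alpha_u\pi_u(2)$. Then $\sum a_u^2\le K/T$, and $A_u=1-\pi_u(2)$ lies between $\frac12\min\{S_u,1\}$ and $1$. For $h\in[2,4]$ we have $1/4\le r_u\le e^{-\mu_k}(1-2\alpha_u)$. Stochastic ordering gives
$$|(\log V_k)'(h)|=2\,\mathbb E_{k,h}\sum_{v<U}\frac{\alpha_v}{r_v}\le8\,\mathbb E_{Q_{\mu_k}}S_U. \tag{7}$$

Next, $\mathbb E_{Q_0}[S_U\mid S_U>1]\le C$ whenever the event has positive probability. This is trivial if $S_T\le3$. Otherwise the steps with $1<S_u\le3$ sum to at least 1, so $\sum_{S_u>1}a_u^2\ge c/T$. On the other hand, $\pi_u(2)\le\pi_u(1)^2$ gives
$$\sum_ua_u^2S_u\le4\sum_u\alpha_u^2\pi_u(1)^2S_ue^{-2S_u}\le C/T.$$
Stochastic ordering extends the conditional bound to every $Q_\mu$. Therefore $\mathbb E_{Q_\mu}S_U\le C\,\mathbb E_{Q_\mu}\min\{S_U,1\}$, and (7) gives $\sigma_k\le Cs(\mu_k)\le C$.

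By the definition of $J$, at most $J(1+T\mu)$ indices $k\ge1$ have $\mu_k\le\mu$. Since $s$ is nonincreasing and at most 1, integrating over its level sets gives
$$\sum_{k\ge1}s(\mu_k)^2\le J\Big(1+T\int_0^\infty s^2\Big)\le J(1+9K).$$

*Fast modes.* Use Proposition A.3 with $N=T$. By (4), $B_u\le V_0(1)/\pi_u(1)^2$. Since $|r_u|\le7/8\le1-2\alpha_u$, stochastic ordering and (i) give
$$\mathbb E_{k,h}\,\pi_U(1)^{-2}\le\mathbb E_{0,2}\,\pi_U(1)^{-2}\le V_0(1)/V_0(2)\le C.$$
Thus $\sigma_k^2\le C/T$. These modes contribute at most $CJ$ in total, because $J\ge(m-1)/(1+2T)$. ∎

We also use a standard fact. If $f$ is $L$-Lipschitz, then $\|f(A)-f(B)\|_F\le L\|A-B\|_F$ for symmetric $A,B$. Indeed, in terms of eigenpairs $(a_i,p_i)$ and $(b_j,q_j)$, the square of the left side is $\sum_{i,j}(f(a_i)-f(b_j))^2\langle p_i,q_j\rangle^2$.

**(1) Lower bound.** Fix an efficient schedule, and let $w^*$ be the initial point. Observing the local models is then equivalent to observing independent $y_k\sim\mathcal N(0,V_k(H))$ for $0\le k<m$.

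For $A,B\succeq vI$, the symmetrized Kullback–Leibler divergence between $\mathcal N(0,A)$ and $\mathcal N(0,B)$ is
$$\tfrac12\operatorname{tr}\big(A^{-1}(B-A)B^{-1}(B-A)\big)\le\|A-B\|_F^2/(2v^2).$$
By Lemma A.5(ii), each $V_k$ varies by a bounded factor on $[2,4]$. So for $H,H'$ with spectra in $[2,4]$, the laws of the observations satisfy
$$\mathrm{KL}\le C\sum_k\sigma_k^2\,\|H-H'\|_F^2\le C(1+J)\|H-H'\|_F^2. \tag{8}$$

We now use Assouad's method. Let $Z$ be a uniformly random symmetric sign matrix, with $N=d(d+1)/2$ free entries. Put $\delta^2=c\min\{1/d,\,1/(1+J)\}$. Let $H_Z$ be $3I+\delta Z$ with its eigenvalues clipped to $[2,4]$.

Flipping one sign changes $H_Z$ by at most $\sqrt8\,\delta$ in Frobenius norm. For small $c$, (8) and Pinsker's inequality bound the total variation distance between the two laws by $1/2$. Hence every estimator of $Z$ gets at least $N/4$ signs wrong on average.

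With probability at least $7/8$, $\|Z\|_{\rm op}\le C\sqrt d$ (Vershynin, 2018, Corollary 4.4.8). On this event no clipping occurs, again for small $c$. The complement accounts for at most $N/8$ wrong signs on average.

Given any estimator $\widehat H$, estimate $Z$ by the signs of the entries of $\widehat H-3I$. Without clipping, each wrong sign costs at least $\delta^2$. Therefore
$$\tfrac1d\,\mathbb E\|\widehat H-H_Z\|_F^2\ge\frac{\delta^2N}{8d}\ge c\min\{1,d/J\}.$$
Finally, any $\widehat\Omega$ yields an $\widehat H$ by symmetrizing, clipping the spectrum to $[1/16,1]$ and taking the inverse square root. This map is Lipschitz and sends $\Omega$ to $H$, so the bound transfers to $\widehat\Omega$.

**(2) Upper bound.** Let $P$ be lazy, let $k$ attain the maximum in $J$, and put $\ell=\lfloor\min\{T/2,1/\mu_k\}\rfloor$. Then $\ell\ge2$ and $k\ell/T\ge J/4$. Use the schedule
$$\eta_t=\frac1{t+16}\quad(t<T-\ell),\qquad \eta_t=\frac1{16\sqrt{T\ell}}\quad(t\ge T-\ell).$$
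For $t<T-\ell$, a telescoping product gives $\eta_t\prod_{s>t}(1-\eta_sh)\le1/(T-\ell+15)$. So
$$h^2V_0(h)\le16\Big(\frac2T+\frac1{256T}\Big)\le\frac{33}T,$$
and the schedule is efficient. The same product shows that it multiplies the initial error by at most $30/T$.

Fix $1\le j\le k$ and $h\in[1,4]$. For $u<\ell$ we have $\lambda_j^{2u}\ge1/16$ and $S_u\le1/16$. By (3), the terms of $V_j$ with $u<\ell$ are within a constant factor of one another. Hence $\mathbb P_{j,h}(U\ge\ell/2)\ge c$. On this event $S_U\ge\sqrt{\ell/T}/32$. The identity in (7) and Lemma A.5(i) now give
$$-V_j'(h)\ge c\sqrt{\ell/T}\;V_j(1).$$

Define
$$f(h)=\frac1k\sum_{j=1}^k\frac{V_j(h)}{V_j(1)},\qquad M=\frac1k\sum_{j=1}^k\frac{y_jy_j^\top}{V_j(1)}.$$
The vectors $y_j$ with $j\ge1$ can be computed from the local models without knowing $w^*$. We have $\mathbb EM=f(H)$. Since $V_j(H)\preceq V_j(1)I$, independence gives $\mathbb E\|M-f(H)\|_F^2\le2d^2/k$.

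Let $g:\mathbb R\to[1,4]$ be the inverse of $f$, extended by constants. It is $C\sqrt{T/\ell}$-Lipschitz. The estimator $\widehat\Omega=g(M)^{-2}$ therefore satisfies
$$\tfrac1d\,\mathbb E\|\widehat\Omega-\Omega\|_F^2\le\frac{CdT}{k\ell}\le\frac{Cd}J .$$
Its risk is also at most 1, because both $\widehat\Omega$ and $\Omega$ lie between $0$ and $I$. ∎
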